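# The cost of nonlinear parameter dependence in positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix-vector products and solves are needed to solve $A(\mu)x(\mu)=b$ for all $\mu\in[-1,1]$. Here $A(\mu)=A_0+\mu A_1+f_2(\mu)A_2+\dots+f_d(\mu)A_d$, with fixed real analytic $f_i$ and Hermitian $A_i$. The family is positive definite, with condition number $\kappa$ relative to $A(0)$. We count the worst-case cost over all dimensions, in exact arithmetic, for a relative error $\varepsilon$ in the energy norm. When the dependence on $\mu$ is affine, shift invariance of Krylov subspaces gives all solutions in $O(\sqrt\kappa\log(1/\varepsilon))$ steps. We prove that every non-affine term squares this cost. With one factorization, the optimal number of steps is of order $\kappa\log^2(1/\varepsilon)$, even for randomized algorithms, provided that $\kappa$ is large and $C\le\log(1/\varepsilon)\le e^{c\sqrt\kappa}$. Independent solves followed by interpolation attain this order. For smaller $\varepsilon$ the optimal cost is $e^{\Theta(\sqrt\kappa)}\log(1/\varepsilon)$. For $p\le c\sqrt\kappa$ factorizations we obtain corresponding bounds, up to a factor $\log 2p$. We also show that infinite GMRES can need $e^{c\sqrt\kappa}$ iterations to reach a fixed accuracy on a quadratic problem.

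**Key words.** parameter-dependent linear systems, Krylov methods, shifted linear systems, infinite GMRES, lower bounds

## 1. Introduction

This paper concerns the family of large linear systems
$$A(\mu)x(\mu)=b,\qquad A(\mu)=\sum_{i=0}^d f_i(\mu)A_i\in\mathbb C^{n\times n},\tag{1.1}$$
where $f_0=1$, $f_1(\mu)=\mu$, and the solution is wanted for every $\mu\in[-1,1]$. Second-order systems lead to $f_2(\mu)=\mu^2$, and time-delay systems lead to $f_2(\mu)=e^{-\mu}$.

If $d=1$, the preconditioned matrices $A(0)^{-1}A(\mu)$ share their Krylov subspaces. The whole family can then be solved with the products and solves required for one of its members; see, e.g., [8]. Much work aims at a similar saving for $d\ge2$. Jarlebring and Correnty [11] proposed infinite GMRES, which factorizes $A(0)$ once and recovers shift invariance through an infinite companion linearization. Inexact and structured variants are developed in [6, 9]. Other approaches use finite linearizations [10], second-order Krylov subspaces [1], rational Krylov subspaces [4], low-rank iterations [13], recycling [18], or model reduction with a single factorization [2].

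We ask whether any method can make the nonlinear problem as cheap as the affine one. The answer is negative already for positive definite families. Let $\kappa$ be the condition number of the family after preconditioning with $A(0)$, and let $L=\log(1/\varepsilon)$, where $\varepsilon$ is the relative error in the energy norm. For large $\kappa$ and one factorization, the worst-case number of products and solves is as follows.

| Problem | Number of steps |
|---|---|
| one value of $\mu$ | $O(\sqrt\kappa\,L)$ |
| all $\mu$, affine dependence | $O(\sqrt\kappa\,L)$ |
| all $\mu$, non-affine dependence, $C\le L\le e^{c\sqrt\kappa}$ | $\Theta(\kappa L^2)$ |
| all $\mu$, non-affine dependence, $L\ge e^{c\sqrt\kappa}$ | $e^{\Theta(\sqrt\kappa)}L$ |

The first two rows are classical. The last two follow from Theorem 2.1, which holds for every fixed real analytic nonlinearity and also treats several adaptively chosen factorizations. The dimension $n$ is unrestricted, and the arithmetic is exact.

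The lower bound does not come from the size of the answer. All solutions lie within relative distance $\varepsilon$ of a subspace of dimension $O(\sqrt\kappa L)$, but finding such a subspace is expensive. We construct a family in which a single right-hand side produces about $\sqrt\kappa L$ linearly independent vectors as $\mu$ varies. Each of them has to be carried along a chain whose decay length is about $\sqrt\kappa$. We measure the progress of an algorithm by the determinant of a contractive matrix function, and we show that one step changes this determinant very little.

For a single positive definite system, order $\sqrt\kappa L$ products are necessary. This is classical for deterministic algorithms [14]. For randomized algorithms it was proved by Dereziński, Epperly and Meyer [7], improving on [3]; see also Shamir [17]. We know of no earlier lower bound that separates nonlinear from affine families (1.1). Several of our tools are borrowed. Chains are standard hard instances [14, 15], and random rotations are used in [5, 17] to reduce general algorithms to Krylov methods. Our matrix function is a variant of a Blaschke–Potapov product [16]. The threshold $e^{c\sqrt\kappa}$ comes from an inequality of the type proved by Kahan [12] for matrices with real spectrum. The upper bounds use standard algorithms, together with analyticity arguments in the spirit of [13].

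Section 2 specifies the model and states the main theorem. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 gives a problem on which infinite GMRES is exponentially slow.

## 2. Computational model

We fix linearly independent functions $f_0=1$, $f_1=\mu$, $f_2,\dots,f_d$ which are real-valued and analytic on $[-1,1]$. The letters $c$ and $C$ denote positive constants which depend only on these functions and may change from line to line.

An *instance with condition number $\kappa$* consists of Hermitian matrices $A_0,\dots,A_d$ of any size, a vector $b\neq0$, and numbers $0<\alpha\le\beta\le\kappa\alpha$, such that $A(0)$ is positive definite and
$$\alpha A(0)\preceq A(\mu)\preceq\beta A(0),\qquad -1\le\mu\le1.\tag{2.1}$$
For $\gamma\in\mathbb C^{d+1}$ we write $A[\gamma]=\sum_i\gamma_iA_i$.

An algorithm is given $b$, $\alpha$ and $\beta$. In one *step* it chooses $\gamma$ and an arbitrary vector $v$, and asks for either the product $A[\gamma]v$ or the solve $A[\gamma]^{-1}v$. A solve with a singular matrix returns zero. The algorithm uses *$p$ factorizations* if at most $p$ different vectors $\gamma$ occur in its solves. All choices may be adaptive and random, and all other computations are free. The output is a function $\tilde x$, and the algorithm succeeds if
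$$\|\tilde x(\mu)-x(\mu)\|_{A(\mu)}\le\varepsilon\|x(\mu)\|_{A(\mu)}\quad\text{for all }\mu\in[-1,1],\tag{2.2}$$
where $\|v\|_A^2=v^*Av$. Let $Q(\kappa,\varepsilon,p)$ be the least $m$ for which some algorithm with $m$ steps and $p$ factorizations succeeds with probability at least $1/2$ on every instance with condition number $\kappa$.

**Theorem 2.1.** *Let $d\ge2$, and put $L=\log(1/\varepsilon)$ and $k=\sqrt\kappa/p$.*

(a) *If $k\ge1$ and $\varepsilon\le1/2$, then*
$$Q(\kappa,\varepsilon,p)\le C\sqrt\kappa\,L\,\min\{kL,\;e^{Ck}\},$$
*and this bound is achieved by a deterministic algorithm.*

(b) *If $k\ge C$ and $\varepsilon\le c$, then*
$$Q(\kappa,\varepsilon,p)\ge\frac{c}{\log 2p}\,\sqrt\kappa\,L\,\min\{kL,\;e^{ck}\}.$$

The minimum is the overhead relative to the cost $\sqrt\kappa L$ of one conjugate gradient solve. For large $\kappa$ and small $\varepsilon$, a bounded overhead requires at least of order $\sqrt\kappa/\log\kappa$ factorizations, and $\lfloor\sqrt\kappa\rfloor$ factorizations suffice.

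For the lower bound it is enough to consider vectors generated from $b$. We call $q_0=b,q_1,\dots,q_m$ a *Krylov sequence with $p$ factorizations* if
$$q_i=A[\gamma^{(i)}]^{\pm1}r_i,\qquad r_i\in\operatorname{span}\{q_0,\dots,q_{i-1}\},$$
and at most $p$ different vectors $\gamma^{(i)}$ occur with the exponent $-1$.

**Lemma 2.2.** *Let $m=Q(\kappa,\varepsilon,p)$. Take any instance with condition number $\kappa$ and any finite set $\mathcal T\subset[-1,1]$. Then there is a Krylov sequence $q_0,\dots,q_m$ with $p$ factorizations whose span contains, for each $\mu\in\mathcal T$, an approximation of $x(\mu)$ with relative energy error at most $2\varepsilon$.*

The proof is given in Appendix A.

## 3. Algorithms

### 3.1. Preliminary estimates

Both algorithms below are invariant under congruence, so in their analysis we assume $A(0)=I$. For a unit vector $v$, the function $v^*A(\mu)v$ is a combination of the $f_i$ which is bounded by $\beta$. Linear independence therefore gives $\|A_i\|\le C\beta$.

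Put $\hat A(\zeta)=A(\cos\zeta)$. Then $\|\hat A''(\zeta)\|\le C\beta$ in a fixed strip $|\operatorname{Im}\zeta|\le y_*$, where $y_*\le1$.

**Lemma 3.1.** *For real $t,u,y$ with $|y|\le y_*$,*
$$\pm u\hat A'(t)\preceq\hat A(t)+C\beta u^2I,\qquad \hat A(t+u)\preceq2\hat A(t)+C\beta u^2I,\tag{3.1}$$
$$\|\hat A(t+\mathrm iy)-\hat A(t)-\mathrm iy\hat A'(t)\|\le C\beta y^2.\tag{3.2}$$

*Proof.* Taylor's theorem gives (3.2), and also $0\preceq\hat A(t\mp u)\preceq\hat A(t)\mp u\hat A'(t)+C\beta u^2I$. The latter implies both inequalities in (3.1). ∎

We divide $[0,\pi]$ into $p$ equal intervals $J_\ell$ with midpoints $t_\ell$, and set $\sigma_\ell=\cos t_\ell$. For $p=1$ we have $\sigma_1=0$.

### 3.2. Independent solves and interpolation

On $J_\ell$ we use the preconditioner $P=A(\sigma_\ell)+\beta p^{-2}A(0)$. We run the preconditioned Chebyshev iteration separately at Chebyshev points of $J_\ell$, and we interpolate the results in the variable $t$.

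**Theorem 3.2.** *For $k\ge1$ and $\varepsilon\le1/2$, this algorithm achieves (2.2) in $O(pk^2L^2)$ steps.*

*Proof.* Let $B(\zeta)=P^{-1/2}\hat A(\zeta)P^{-1/2}$. For $t\in J_\ell$, (3.1) and (2.1) give
$$\hat A(t)\preceq CP,\qquad P\preceq2\hat A(t)+C\beta p^{-2}I\preceq Ck^2\hat A(t).$$
Hence the spectrum of $B(t)$ lies in $[c/k^2,C]$. Lemma 3.1 also gives $\|B(\zeta)\|\le C$ for complex $\zeta$ within distance $y_*/p$ of $J_\ell$.

Let $1-\lambda\pi(\lambda)$ be the Chebyshev residual polynomial of degree $j=\lceil CkL\rceil$ for this spectral interval. The iterate
$$\hat x(\zeta)=\pi\big(P^{-1}\hat A(\zeta)\big)P^{-1}b$$
has relative energy error at most $\varepsilon/2$ on $J_\ell$.

The residual polynomial is bounded by one on $[0,C]$, so the moduli of its coefficients sum to at most $C^j$. Thus $\|\hat x(\zeta)\|_P\le C^j\|b\|_{P^{-1}}$ in a Bernstein ellipse of $J_\ell$ with a fixed parameter. By [19, Theorem 8.2], interpolation in $j'$ Chebyshev points has error at most $C^je^{-cj'}\|b\|_{P^{-1}}$ in the $P$-norm.

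On $J_\ell$ we have $\|\cdot\|_{A(\mu)}\le C\|\cdot\|_P$ and $\|b\|_{P^{-1}}\le C\|x(\mu)\|_{A(\mu)}$. Therefore $j'=O(j)$ points suffice. Each point costs $O(j)$ steps, and there are $p$ intervals. ∎

### 3.3. Projection onto Taylor coefficients

The second algorithm computes the first $j$ Taylor coefficients of $x$ at each $\sigma_\ell$ and returns the Galerkin approximation from their joint span. One coefficient costs a solve with $A(\sigma_\ell)$ and a product with each $A_i$. These products also provide the projected matrices.

For $p=1$ this is the space from which infinite GMRES takes its iterates. Indeed, the companion system $(\mu\mathbf B-I)v=\mathbf c$ of [11] has the formal solution $-\sum_l\mu^l\mathbf B^l\mathbf c$, whose first block is $x(\mu)=\sum_l\mu^lx_l$. The first block of $\mathbf B^l\mathbf c$ is thus $-x_l$, and the $j$th iterate belongs to
$$\mathcal X_j=\operatorname{span}\{x_0,\dots,x_{j-1}\};\tag{3.3}$$
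see also [9, (3.2)].

**Theorem 3.3.** *For $k\ge1$ and $\varepsilon\le1/2$, the Galerkin approximation achieves (2.2) with $j=O(e^{Ck}L)$.*

*Proof.* Fix $\mu=\cos t$ with $t\in J_\ell$. Let $y_0=c/\sqrt\kappa$ with $c$ small, and let $\zeta=t+u+\mathrm iy$ with $|y|\le y_0$. By Lemma 3.1, the Hermitian part of $\hat A(\zeta)$ is at least $\frac12\hat A(t+u)$, and $\hat A(t)\preceq(2+u^2/y_0^2)\hat A(t+u)$. So $v=x(\cos\zeta)$ is analytic in this strip, and
$$\|v\|_{A(\mu)}^2\le2(2+u^2/y_0^2)\,|v^*b|\le2(2+u^2/y_0^2)\,\|v\|_{A(\mu)}\|x(\mu)\|_{A(\mu)}.$$

Let $\Pi$ be the $A(\mu)$-orthogonal projector onto the computed space, so that $\tilde x(\mu)=\Pi x(\mu)$. The function
$$\zeta\mapsto\frac{(I-\Pi)\,x(\cos\zeta)}{2+(\zeta-t)^2/y_0^2}$$
has $A(\mu)$-norm at most $4\|x(\mu)\|_{A(\mu)}$ in the strip, and it vanishes to order at least $j$ at $t_\ell$. The map $\tanh(\pi(\zeta-t_\ell)/(4y_0))$ takes the strip conformally onto the unit disk. By the Schwarz lemma, the relative error at $\mu$ is at most
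$$8\tanh^j\!\Big(\frac{\pi^2}{8py_0}\Big)\le8\exp(-je^{-Ck}).\qquad∎$$

Since $p\le pk=\sqrt\kappa$, Theorems 3.2 and 3.3 prove Theorem 2.1(a). Taking $p=\lfloor\sqrt\kappa\rfloor$ in Theorem 3.3 gives the subspace of dimension $O(\sqrt\kappa L)$ mentioned in the introduction.

## 4. Lower bound theory

### 4.1. A matrix with many real eigenvalues

The building block is a matrix with many prescribed real eigenvalues, all of whose approximate eigenvectors for real shifts are detected by a single linear functional.

**Lemma 4.1.** *Let $0<\eta\le1/16$, let $1\le R\le2^{1/(16\eta)}$ be an integer, and put $s_i=i/(8R)$. There are $M,F\in\mathbb C^{R\times R}$ and $e\in\mathbb C^R$, all of norm at most one, and vectors $v_1,\dots,v_R$, with the following properties.*

(a) *$Mv_i=s_iv_i$ and $e^*v_i=1$.*

(b) *$\|(sI-M)v\|^2+\eta^2|e^*v|^2\ge c\eta^2\|v\|^2$ for all $s\in\mathbb R$ and all $v$.*

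(c) *The vectors $u_i=Fv_i$ have norm one, and $|\det[u_1,\dots,u_R]|\ge\exp(-4\pi\eta R^2)$.*

*Proof.* Take a vector space with basis $v_1,\dots,v_R$, and define the operator $M$ and the functional $e^*$ by (a). For $v=\sum_ia_iv_i$, put $\hat v(\omega)=\sum_ia_i\exp(\mathrm is_i\omega)$. Define
$$\|v\|_{\mathrm I}^2=\sum_{l\ge0}|e^*M^lv|^2,\qquad \|v\|_{\mathrm{II}}^2=\frac\eta2\int_{\mathbb R}|\hat v(\omega)|^2\exp(-\eta|\omega|)\,d\omega.$$
We use the Hilbert norm given by $\|v\|^2=\|v\|_{\mathrm I}^2+\|v\|_{\mathrm{II}}^2$, and we identify the space with $\mathbb C^R$ through an orthonormal basis. Choose $F$ with $\|Fv\|=\|v\|_{\mathrm{II}}$. Clearly $\|F\|\le1$, $\|e\|\le1$ and $\|Mv\|_{\mathrm I}\le\|v\|_{\mathrm I}$.

*The norm of $M$.* Since $\widehat{Mv}=-\mathrm i\hat v'$, integration by parts gives $|\operatorname{Im}\langle Mv,v\rangle_{\mathrm{II}}|\le\frac\eta2\|v\|_{\mathrm{II}}^2$. Take a Schur form $\Lambda+X$ of $M$ for this inner product, with $X$ strictly upper triangular. The diagonal matrix $\Lambda$ is real, so $\|X-X^*\|\le\eta$.

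Bisecting the index set repeatedly writes $X$ as a sum of $\lceil\log_2R\rceil$ matrices. Each of them consists of submatrices of $X-X^*$ with disjoint rows and disjoint columns, and so has norm at most $\eta$. Hence
$$\|M\|_{\mathrm{II}}\le\tfrac18+\eta\lceil\log_2R\rceil\le\tfrac14.\tag{4.1}$$
In particular $\|M\|\le1$.

*Property (b).* The function $g(\omega)=\exp(-\mathrm is\omega)\hat v(\omega)$ satisfies $g(0)=e^*v$ and $|g'|=|\widehat{(sI-M)v}|$. Integration by parts on each half-line gives
$$\|v\|_{\mathrm{II}}^2-|e^*v|^2=\operatorname{Re}\int_{\mathbb R}\operatorname{sign}(\omega)\,g'\bar g\,\exp(-\eta|\omega|)\,d\omega,$$
and therefore
$$\Big|\|v\|_{\mathrm{II}}^2-|e^*v|^2\Big|\le\frac2\eta\,\|(sI-M)v\|_{\mathrm{II}}\,\|v\|_{\mathrm{II}}.\tag{4.2}$$
It follows that $\eta\|v\|_{\mathrm{II}}\le\eta|e^*v|+2\|(sI-M)v\|_{\mathrm{II}}$.

It remains to bound $\|v\|_{\mathrm I}$. For $|s|\le1/2$, the identity $\|v\|_{\mathrm I}^2=|e^*v|^2+\|Mv\|_{\mathrm I}^2$ gives
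$$\|v\|_{\mathrm I}\le2|e^*v|+2\|(sI-M)v\|_{\mathrm I}.$$
For the other values of $s$, note that (4.1) and (4.2) with $s=0$ imply $|e^*v|^2\le\eta^{-1}\|v\|_{\mathrm{II}}^2$ for every $v$. Applying this to the vectors $M^lv$ and using (4.1), we obtain for $|s|\ge1/2$
$$\|v\|_{\mathrm I}^2\le2\eta^{-1}\|v\|_{\mathrm{II}}^2\le32\eta^{-1}\|(sI-M)v\|_{\mathrm{II}}^2.$$
This proves (b).

*Property (c).* We have $\|v_i\|_{\mathrm{II}}=1$. The functions $\hat v_i$ have period $16\pi R$ and are orthogonal over a period. The periodization of $\exp(-\eta|\omega|)$ varies by a factor of at most $\exp(8\pi\eta R)$, so the same is true of the eigenvalues of the Gram matrix of the $u_i$. Their mean is one. Each is therefore at least $\exp(-8\pi\eta R)$. ∎

### 4.2. A hard family

We put $A_i=0$ for $i>2$ and write $\varphi=f_2$. Changing the sign of $\varphi$, or adding an affine function to it, does not change the problem. We may thus assume that $\varphi(\pm1)=0$ and $\min\varphi<0$.

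For small $|\tau|$, the function $\varphi(\mu)-\tau\mu$ attains its minimum only in $(-1,1)$. The minimizers are monotone in $\tau$, so the minimizer is unique for all but countably many $\tau$. We also exclude the finitely many values $\tau=\varphi'(\theta)$ for which $\theta=0$ or $\varphi''(\theta)=0$. This produces a point $\theta\ne0$ at which the divided difference $\varphi[\mu,\theta,\theta]$ is positive for all $\mu\in[-1,1]$. By continuity, there is a nondegenerate closed interval $I_0\subset(-1,1)\setminus\{0\}$ with
$$\varphi[\mu,\theta,\theta]\ge c\qquad(\mu\in[-1,1],\ \theta\in I_0).\tag{4.3}$$
In particular $\varphi''\ge c$ on $I_0$.

Divide $I_0$ into $16p$ intervals of equal length $\Delta$. We call them *windows* and label them by their midpoints $\theta$. Set
$$w=\frac\Delta{C_1},\qquad h=\frac{C_2}{\sqrt\kappa},\qquad\rho=1-h,\qquad\eta=\frac hw,\qquad R=\Big\lfloor\min\Big\{\frac{L}{16\pi\eta},\,2^{1/(16\eta)}\Big\}\Big\rfloor.\tag{4.4}$$
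Here $C_1$ and $C_2$ are large constants depending only on $\varphi$. We have $c/k\le\eta\le C/k$. Under the hypotheses of Theorem 2.1(b) we may therefore assume that $\eta\le1/16$ and $R\ge1$, and we take $M,F,e$ from Lemma 4.1.

Fix a window $\theta$, and let $T=\theta I+wM$. For a function $H(a,a')=\sum H_{ll'}(a-\theta)^l(a'-\theta)^{l'}$, put
$$H(T^*,T)=\sum_{l,l'}H_{ll'}(wM^*)^l(wM)^{l'}.$$
We apply this only to functions which are analytic and uniformly bounded on a bidisk of fixed radius, and whose coefficients are real and symmetric. For large $C_1$ the series converges to a Hermitian matrix, and it equals $H(\theta,\theta)I+O(w)$. For $\mu\in[-1,1]$ define
$$G(\mu)=(\mu I-T)^*\,\varphi[\mu,T^*,T]\,(\mu I-T).$$
By (4.3),
$$c\|(\mu I-T)v\|^2\le v^*G(\mu)v\le C\|v\|^2.\tag{4.5}$$

Let $\varphi_\theta(\mu)=\varphi(\mu)-\varphi(\theta)-\varphi'(\theta)(\mu-\theta)$. The error formula for linear interpolation of $\varphi_\theta$ at $a$ and $a'$ reads
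$$(\mu-a)(\mu-a')\varphi[\mu,a,a']=\varphi_\theta(\mu)-(\mu-\theta)\varphi_\theta[a,a']+(\theta-a)(\theta-a')\varphi[\theta,a,a'].$$
Since $\varphi_\theta[\theta,\theta]=0$, it follows that
$$G(\mu)=\varphi_\theta(\mu)I+(\mu-\theta)G_1+G_0,\qquad\|G_1\|\le Cw,\quad\|G_0\|\le Cw^2,\tag{4.6}$$
with constant Hermitian matrices $G_1$ and $G_0$. So $G$ has the form (1.1).

The matrix $A(\mu)$ is block diagonal, with one block for each window. The unknowns of a block are $\xi\in\mathbb C^R$ and a chain $V_1,\dots,V_N\in\mathbb C^R\otimes\mathbb C^R$, whose length $N$ is chosen later. They are coupled only through the vectors
$$y_0=\sqrt h\,F\xi,\qquad y_j=(e^*\otimes I)V_j\quad(1\le j\le N).$$
The block is the Hermitian matrix with quadratic form
$$\xi^*G(\mu)\xi+h^2|e^*\xi|^2+\sum_{j=1}^NV_j^*\big(G(\mu)\otimes I\big)V_j+\sum_{j=1}^N\|y_j-\rho y_{j-1}\|^2.\tag{4.7}$$
In every block, the right-hand side $b$ equals $h^2e$ in the component $\xi$ and vanishes on the chain.

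**Lemma 4.2.** *If $C_1$ and $C_2$ are large enough, the following hold for every $N$.*

(a) *The family above is an instance with condition number $\kappa$.*

(b) *At $\mu=\theta+ws_i$, the block of $x(\mu)$ belonging to $\theta$ has $y_j=\sqrt h\rho^ju_i$.*

(c) *At these points, a relative energy error of at most $2\varepsilon$ implies a Euclidean error of at most $C\varepsilon$.*

*Proof.* (a) Denote the form (4.7) by $\mathcal E$. By (4.5) and Lemma 4.1(b) with $s=(\mu-\theta)/w$,
$$v^*G(\mu)v+h^2|e^*v|^2\ge ch^2\|v\|^2.\tag{4.8}$$
Thus $h^2\|\xi\|^2\le C\mathcal E$. Writing $y_j=\rho^jy_0+\sum_{l=1}^j\rho^{j-l}(y_l-\rho y_{l-1})$ and using Young's inequality gives
$$h^2\sum_{j=1}^N\|y_j\|^2\le2h\|y_0\|^2+2\sum_{j=1}^N\|y_j-\rho y_{j-1}\|^2\le C\mathcal E.$$
Now (4.8) yields $h^2\sum_j\|V_j\|^2\le C\mathcal E$. Hence
$$ch^2I\preceq A(\mu)\preceq CI.\tag{4.9}$$
Since $0\notin I_0$ and $w$ is small, (4.5) gives $A(0)\succeq cI$. So (2.1) holds with $\beta/\alpha\le C/h^2$, which is at most $\kappa$ for large $C_2$.

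(b) Take $\xi=v_i$ and $V_j=\sqrt h\rho^j\,v_i\otimes u_i$. Then $G(\mu)v_i=0$, $y_j=\rho y_{j-1}$ and $e^*\xi=1$. The block maps this vector to its right-hand side.

(c) The window $\theta$ contributes $h^2$ to $\|x(\mu)\|_{A(\mu)}^2=b^*x(\mu)$. By (4.5), the block of any other window $\theta'$ is at least $c|\theta-\theta'|^2I$. The other windows together thus contribute at most $Ch^4/\Delta^2\le Ch^2$. The claim follows from (4.9). ∎

### 4.3. The effect of one step

In the window $\theta$, the $j$th chain component of a product with $A[\gamma]$ is
$$(K\otimes I)V_j+\gamma_0\,e\otimes\big((1+\rho^2)y_j-\rho y_{j-1}-\rho y_{j+1}\big),\qquad1\le j\le N-1.\tag{4.10}$$
Here, by (4.6), $K=\psi(\theta)I+\ell(\theta)G_1+\gamma_0G_0$, with
$$\ell(\theta)=\gamma_1-\theta\gamma_0,\qquad\psi(\theta)=\gamma_2-\gamma_0\varphi(\theta)-\varphi'(\theta)\ell(\theta).$$
The next lemma shows that the first term of $K$ dominates except near a few points.

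**Lemma 4.3.** *For each $\gamma$ there is a set $Z_\gamma\subset I_0$ of at most eight points, including the endpoints, such that for $\theta\in I_0$ and $D=\operatorname{dist}(\theta,Z_\gamma)$,*
$$|\psi(\theta)|\ge c\big(D|\ell(\theta)|+D^2|\gamma_0|\big).$$

*Proof.* First let $\gamma$ be real. If $\ell\equiv0$, the endpoints suffice. Otherwise $\ell$ has at most one zero. Since $\psi'=-\varphi''\ell$, the function $\psi$ has at most two zeros in $I_0$. Let $Z_\gamma$ consist of the endpoints and the zeros of $\ell$ and $\psi$ in $I_0$.

On $(\theta-D,\theta+D)$ neither $\ell$ nor $\psi$ changes sign. Hence $|\ell(\theta)|\ge D|\gamma_0|$. Integrating in the direction in which $|\psi|$ decreases gives
$$|\psi(\theta)|\ge c\int_0^D|\ell(\theta\pm u)|\,du\ge\tfrac c2D|\ell(\theta)|.$$
For complex $\gamma$, take the union of the sets belonging to its real and imaginary parts. ∎

Consider a Krylov sequence $q_0,\dots,q_m$ with $p$ factorizations. We call a window *good* if its interior meets none of the sets $Z_\gamma$ belonging to the solves. At least $8p$ windows are good. For a good window, let $D_i(\theta)=\operatorname{dist}(\theta,Z_{\gamma^{(i)}})$ if step $i$ is a solve, and let $D_i(\theta)=1$ otherwise. Then $\Delta/2\le D_i(\theta)\le1$. Summing a harmonic series gives
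$$\sum_{\theta\text{ good}}\frac1{D_i(\theta)}\le Cp\log2p.\tag{4.11}$$

We extend all sequences by zero for $j>N$, and we denote the backward shift by $S$, so that $(Sy)_j=y_{j+1}$. For an $R\times R$ matrix function $\Theta(\zeta)=\sum_l\Theta_l\zeta^l$, put $(\Theta(S)y)_j=\sum_l\Theta_ly_{j+l}$. On a chain $(V_j)$, the coefficients $\Theta_l$ act on the second tensor factor. If $\|\Theta\|\le1$ on the unit disk, then $\Theta(S)$ is a contraction on $\ell^2$.

**Lemma 4.4.** *For each good window $\theta$ there is an $R\times R$ matrix function $\Theta$, analytic and of norm at most one on the closed unit disk, with the following properties.*

(a) *$-\log|\det\Theta(\rho)|\le Ch\sum_{i=1}^mD_i(\theta)^{-1}$.*

(b) *Let $y=(y_j)_{j\ge1}$ be the sequence in this window of any vector in $\operatorname{span}\{q_0,\dots,q_m\}$. Then the first $\lceil1/h\rceil$ entries of $\Theta(S)y$ have $\ell^2$-norm at most $\tau_N\|y\|$. The number $\tau_N$ depends only on $m$, $h$ and $N$, and it tends to zero as $N\to\infty$.*

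*Proof.* Let $N_i=N-1-2i$. We construct matrix polynomials $\Xi_i$ of degree at most $2i$ such that the chains $V$ of $q_0,\dots,q_i$ satisfy
$$(\Xi_i(S)V)_j=0,\qquad1\le j\le N_i.\tag{4.12}$$
The chain of $b$ is zero, so we take $\Xi_0=I$. We then set
$$\Xi_i=\big(\nu_i\Pi_i+\delta_i(I-\Pi_i)\big)\,\Xi_{i-1},\tag{4.13}$$
$$\nu_i(\zeta)=(\zeta-z_i)(1-z_i\zeta),\qquad\delta_i(\zeta)=(1+h-\bar z_i\zeta)(1+h-z_i\zeta),$$
where $|z_i|\le1$ and $\Pi_i$ is an orthogonal projector of rank at most two. Any such choice preserves (4.12) for $q_0,\dots,q_{i-1}$. We choose $z_i$ and $\Pi_i$ so that it also holds for $q_i$.

Let a tilde denote application of $\Xi_{i-1}(S)$, where the sequences $y$ include the index zero. The coefficients in (4.10) do not depend on $j$, and they act as the identity on the second tensor factor. Hence (4.10) remains valid for the transformed sequences when $1\le j\le N_{i-1}$. In this range the transformed chain of $r_i$ vanishes.

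*Products.* Suppose that $q_i=A[\gamma]r_i$. By (4.10), the transformed chain of $q_i$ has $\tilde V_j=0$ for $2\le j<N_{i-1}$, and $\tilde V_1=e\otimes a$ for some $a\in\mathbb C^R$. Take $z_i=0$, and let $\Pi_i$ project onto the span of $a$. Then $\nu_i(S)=S$ and $\delta_i$ is constant, so (4.12) follows.

*Solves.* Suppose that $A[\gamma]q_i=r_i$, and write $D=D_i(\theta)$. Since $(\gamma_0,\gamma_1,\gamma_2)\ne0$, Lemma 4.3 gives $\psi(\theta)\ne0$. Together with (4.6) it gives
$$\|K/\psi(\theta)-I\|\le C(w/D+w^2/D^2)\le\tfrac14$$
for large $C_1$. Thus $K$ is invertible and $e^*K^{-1}e\ne0$. For the transformed sequences of $q_i$, the expression (4.10) vanishes when $1\le j\le N_{i-1}$.

If $\gamma_0=0$, this means that $\tilde V_j=0$, and we take $\Pi_i=0$ and $z_i=0$. Otherwise put $\lambda=\gamma_0e^*K^{-1}e$. By Lemma 4.3, $0<|\lambda|\le C/D^2$. Solving (4.10) for $\tilde V_j$ and applying $e^*\otimes I$ gives, for $1\le j\le N_{i-1}$,
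$$\tilde V_j=\frac{K^{-1}e}{e^*K^{-1}e}\otimes\tilde y_j,\qquad\rho(\tilde y_{j-1}+\tilde y_{j+1})=(1+\rho^2+\lambda^{-1})\,\tilde y_j.\tag{4.14}$$
Let $z_i$ and $1/z_i$ be the characteristic roots of this recurrence, with $|z_i|\le1$. Let $\Pi_i$ project onto $\operatorname{span}\{\tilde y_0,\tilde y_1\}$. All the vectors $\tilde y_j$ in (4.14) lie in this span, and $\nu_i(S)$ annihilates solutions of the recurrence. So (4.12) holds for $q_i$.

Moreover,
$$\frac{|1-z_i|^2}{|z_i|}=\frac{|h^2+\lambda^{-1}|}\rho\ge cD^2-h^2.$$
We have $h\le w\le2D/C_1$ and $D\le1$. Treating $|z_i|\le1/2$ and $|z_i|>1/2$ separately, we conclude that, for large $C_1$,
$$|1-z_i|\ge cD_i(\theta)\ge2h.\tag{4.15}$$
This also holds in the cases where $z_i=0$.

*The function $\Theta$.* Let $\delta=\prod_i\delta_i$ and $\Theta=\Xi_m/\delta$. By (4.13), $\Theta$ is a product of the factors $(\nu_i/\delta_i)\Pi_i+I-\Pi_i$. The polynomial $\delta_i$ has no zeros in the closed unit disk, and $|\nu_i|\le|\delta_i|$ on the unit circle. Hence $\|\Theta\|\le1$ on the disk.

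The determinant of the $i$th factor is $(\nu_i/\delta_i)^{\operatorname{rank}\Pi_i}$. By (4.15),
$$\Big|\frac{\nu_i(\rho)}{\delta_i(\rho)}\Big|\ge\Big(\frac{|1-z_i|-h}{|1-z_i|+2h}\Big)^2\ge\exp\Big(-\frac{8h}{|1-z_i|}\Big).$$
This proves (a).

By (4.12), the sequence $\Xi_m(S)y$ vanishes for $1\le j\le N_m$. Its norm is at most $9^m\|y\|$. Cauchy's estimate on the circle $|\zeta|=1+h/2$ bounds the $l$th Taylor coefficient of $1/\delta$ by $(2/h)^{2m}(1+h/2)^{-l}$. Therefore (b) holds with
$$\tau_N=9^m(2/h)^{2m}\sum_{l>N_m-\lceil1/h\rceil}(1+h/2)^{-l}.\qquad∎$$

### 4.4. Proof of Theorem 2.1(b)

Let $m=Q(\kappa,\varepsilon,p)$, and choose $N$ so large that $\tau_N+\rho^N\le\varepsilon$. Apply Lemma 2.2 to the family of Section 4.2, with $\mathcal T$ consisting of all the points $\theta+ws_i$. Fix a good window of the resulting Krylov sequence, and take $\Theta$ from Lemma 4.4.

For $1\le i\le R$, let $g^{(i)}=(\sqrt h\rho^ju_i)_{j\ge1}$. This sequence has norm at most one, and its part beyond the index $N$ has norm at most $\rho^N$. By Lemma 4.2(b) and (c), the span of the Krylov sequence contains a vector whose sequence $y$ satisfies $\|y-g^{(i)}\|\le C\varepsilon$.

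Since $\Theta(S)$ is a contraction, Lemma 4.4(b) shows that the first $\lceil1/h\rceil$ entries of
$$\Theta(S)g^{(i)}=\big(\sqrt h\rho^j\,\Theta(\rho)u_i\big)_{j\ge1}$$
have norm at most $C\varepsilon$. We have $\sum_{j=1}^{\lceil1/h\rceil}h\rho^{2j}\ge c$, so
$$\|\Theta(\rho)u_i\|\le C\varepsilon,\qquad i=1,\dots,R.$$
Hadamard's inequality, Lemma 4.1(c) and (4.4) now give, for $\varepsilon\le c$,
$$|\det\Theta(\rho)|\le(C\varepsilon)^R\exp(4\pi\eta R^2)\le(C\varepsilon)^R\exp(RL/4)\le\exp(-RL/2).$$
By Lemma 4.4(a), every good window therefore satisfies
$$RL\le Ch\sum_{i=1}^mD_i(\theta)^{-1}.$$
We sum over the good windows and use (4.11), which gives $8pRL\le Chmp\log2p$. Finally, $1/h\ge c\sqrt\kappa$ and $R\ge c\min\{kL,e^{ck}\}$. Hence
$$m\ge\frac{cRL}{h\log2p}\ge\frac c{\log2p}\,\sqrt\kappa\,L\,\min\{kL,e^{ck}\}.\qquad∎$$

## 5. A quadratic problem on which infinite GMRES is slow

For $p=1$ and $\varepsilon\to0$, Theorems 2.1 and 3.3 show that projection onto the space (3.3) is optimal up to the constant in the exponent. At a fixed accuracy this space can be far from optimal. The following result applies to every method whose iterates lie in (3.3). It thus covers infinite GMRES and its tensor variant, with any weighting of the blocks.

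**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $\kappa$ there is a diagonal instance $A(\mu)=I+\mu A_1+\mu^2A_2$ with condition number $\kappa$ such that, for $m\le e^{c\sqrt\kappa}$, every vector in $\mathcal X_m$ has relative energy error at least $c$ at $\mu=1$.*

*Proof.* Let $h=6/\sqrt\kappa$ and $\Omega=\{\omega:|\operatorname{Re}\omega-1|\le\frac12,\ h\le\operatorname{Im}\omega\le3h\}$. We first work in $L^2(\Omega)$. Let $A(\mu)$ be multiplication by $(1-\mu\omega)(1-\mu\bar\omega)$, and let $b=1$. For $\mu\in[-1,1]$ we have $h/2\le|1-\mu\omega|\le3$, so (2.1) holds with $\beta/\alpha=\kappa$. Furthermore,
$$x_l=\frac{\operatorname{Im}\omega^{l+1}}{\operatorname{Im}\omega},\qquad x(1)=\frac{\operatorname{Im}\,(1-\omega)^{-1}}{\operatorname{Im}\omega},\qquad\|x(1)\|_{A(1)}^2=\int_\Omega|1-\omega|^{-2}\le2\pi.$$

These functions are real. The best approximation of $x(1)$ from $\mathcal X_m$ is therefore $\operatorname{Im}P(\omega)/\operatorname{Im}\omega$, for a real polynomial $P$ of degree at most $m$. Let $\varepsilon\le1$ be its relative error. The harmonic function $u=\operatorname{Im}\big(P(\omega)-(1-\omega)^{-1}\big)$ satisfies
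$$\int_\Omega|1-\omega|^2u^2\le Ch^2\varepsilon^2.$$

Let $\operatorname{Im}\omega=2h$ and $|\operatorname{Re}\omega-1|\le1/4$. The interior gradient estimate on the disk of radius $h$ about $\omega$ gives $|\nabla u(\omega)|\le C\varepsilon/(h|1-\omega|)$. So the polynomial $Y(\omega)=(1-\omega)^2P'(\omega)-1$ satisfies
$$|Y(\omega)|\le C\varepsilon|1-\omega|/h.$$
By symmetry, this bound holds on both horizontal sides of the rectangle $|\operatorname{Re}\omega-1|\le1/4$, $|\operatorname{Im}\omega|\le2h$. Since $\deg Y\le m+1$, Bernstein's growth estimate for polynomials gives $|Y|\le C^{m+1}/h$ on the vertical sides.

We apply the maximum principle to $Y(\omega)\exp\big(-\cosh\frac{\omega-1}{2h}\big)$. We have $Y(1)=-1$, and $\operatorname{Re}\cosh\zeta\ge\frac12\cosh\operatorname{Re}\zeta$ for $|\operatorname{Im}\zeta|\le1$. Hence
$$\exp(-1)\le\max\Big\{C\varepsilon,\ C^{m+1}h^{-1}\exp\Big(-\tfrac12\cosh\tfrac1{8h}\Big)\Big\}.$$
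Take $m=\lfloor\exp(1/(16h))\rfloor$. The second term tends to zero as $h\to0$, so $\varepsilon\ge c$ for large $\kappa$.

Finally, the relative error is a continuous function of the Gram matrix of $x_0,\dots,x_{m-1},x(1)$, because the $x_l$ are linearly independent. Replacing area measure by the uniform measure on a sufficiently fine grid gives a finite diagonal instance with error at least $c/2$. The spaces $\mathcal X_m$ are nested, so smaller $m$ are covered as well. ∎

## 6. Conclusion and outlook

For positive definite families of the form (1.1), the saving provided by shift invariance does not survive the addition of a nonlinear term. With one factorization, large $\kappa$ and $C\le\log(1/\varepsilon)\le e^{c\sqrt\kappa}$, no method based on products and solves improves by more than a constant factor, in the worst case, on independent solves followed by interpolation. A guarantee of a larger saving for linearization, recycling or reduced bases must therefore use more than conditioning and analyticity, for example compactness or low rank.

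Two gaps remain in Theorem 2.1: the factor $\log2p$ when many factorizations are used, and the constant in the exponent. We have also made no attempt to keep the dimension of the hard instances small.

## Appendix A. Proof of Lemma 2.2

We use a random rotation, as in [5, 17]. We add a projection which removes all the random directions exactly and commutes with products and solves.

Let the instance have dimension $n$. Put $m'=m+|\mathcal T|$ and $J=4m'n$. Let $\check A=A\otimes I_J$ and $\check b=b\otimes e_1$, and let $U$ be a Haar distributed unitary matrix of order $nJ$. We run an optimal algorithm on $(U\check AU^*,U\check b)$. This instance has the same $\alpha$ and $\beta$, so the algorithm succeeds with probability at least $1/2$.

We reveal $U$ during the run on a growing subspace $\mathcal S$, starting with $\mathcal S=\operatorname{span}\{\check b\}$. Given the history, $U$ is a Haar distributed isometry from $\mathcal S^\perp$ onto $(U\mathcal S)^\perp$.

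Suppose that the algorithm submits a vector $v$. If its component orthogonal to $U\mathcal S$ is nonzero, the preimage of that component has a uniformly distributed direction in $\mathcal S^\perp$. We generate this direction by projecting a fresh standard complex Gaussian vector $g$ onto $\mathcal S^\perp$, and we add $g$ to $\mathcal S$. Now $U^*v\in\mathcal S$. We next add $\check A[\gamma]^{\pm1}U^*v$ to $\mathcal S$ and reveal its image under $U$, which is the answer to the query. A singular solve is treated as a product with the zero matrix.

At the end we reveal $U^*\tilde x(\mu)$ for each $\mu\in\mathcal T$ in the same way as $U^*v$. In total we use at most $m'$ independent Gaussian vectors $g_1,\dots,g_{m'}$, which may be drawn in advance.

Each $g_l\in\mathbb C^n\otimes\mathbb C^J$ consists of $n$ vectors in $\mathbb C^J$. Let $\mathcal G$ be the span of all $m'n$ such vectors, and let $P_{\mathcal G}$ be the orthogonal projector onto it. The subspace $\mathcal G$ is uniformly distributed, so $\mathbb E\|P_{\mathcal G}e_1\|^2=1/4$. By Markov's inequality, $\|P_{\mathcal G}e_1\|^2\ge3/4$ has probability at most $1/3$. Hence there is an outcome in which the algorithm succeeds and $\|(I-P_{\mathcal G})e_1\|\ge1/2$.

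Fix such an outcome, and set
$$a=\frac{(I-P_{\mathcal G})e_1}{\|(I-P_{\mathcal G})e_1\|^2},\qquad\Phi=I_n\otimes a^*.$$
Then $\|a\|\le2$, and
$$\Phi g_l=0,\qquad\Phi(v\otimes e_1)=v,\qquad\Phi\check A[\gamma]^{\pm1}=A[\gamma]^{\pm1}\Phi.$$
Let $q_i$ be the image under $\Phi U^*$ of the $i$th answer. By induction, $\Phi\mathcal S=\operatorname{span}\{b,q_1,\dots,q_i\}$ after step $i$, and $b,q_1,\dots,q_m$ is a Krylov sequence with $p$ factorizations. Its span contains $\Phi U^*\tilde x(\mu)$ for every $\mu\in\mathcal T$, and
$$\|\Phi U^*\tilde x(\mu)-x(\mu)\|_{A(\mu)}\le2\|U^*\tilde x(\mu)-x(\mu)\otimes e_1\|_{\check A(\mu)}\le2\varepsilon\|x(\mu)\|_{A(\mu)}.\qquad∎$$
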